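# How Many Snapshots Does It Take to Check an Autoregressive Hypergraph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the AR(1) hypergraph of Zhu and Yao (2025), each of $N$ possible hyperedges is a two-state Markov chain with its own parameters, and the fit is checked by permuting residuals. We show that, for dense and positively autocorrelated hyperedges, this test rejects the true model with probability tending to one as the series lengthens. We then determine how well any test can do. Our alternatives have independent stationary hyperedges whose switching probabilities are bounded away from 0 and 1 and may depend, differently for each hyperedge, on the age of the current state. Departure from AR(1) is measured over the first $r$ ages. For $r\ge3$ and $n+1$ snapshots there are exactly three regimes. If $n\le 2r+2$, departures of constant size can be completely undetectable, however large $N$ is. If $n=2r+3$, the minimax separation rate is $N^{-1/8}$. If $n\ge 2r+4$, it is $n^{-1/2}N^{-1/4}$. Explicit linear-time tests attain both rates. We also settle $r=2$ and second-order Markov alternatives. For sparse hypergraphs of density $\rho$ and fixed $n\ge2r+4$, hyperedge lifetimes can be checked consistently if and only if $N\rho^4\to\infty$.

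**Keywords:** Dynamic hypergraphs; Goodness of fit; Minimax testing; Incidental parameters; Alternating renewal process

**MOS subject classification:** 62M02, 62C20, 05C65

## 1 Introduction

Contacts, collaborations and group messages form and dissolve over time, and a model for such data has to say how long they last. The autoregressive networks of Jiang et al. (2023) give the simplest answer: an edge switches state with a probability that depends only on its present state. Zhu and Yao (2025) carried this model over to hypergraphs and built estimation, clustering and change-point methods on it. Wang et al. (2026) studied a multilayer version, including lower bounds for estimation. In all of these models, a group that has just formed is as likely to dissolve as it would be after a long life.

Jiang et al. (2023) and Zhu and Yao (2025) check their models with a permutation test on residuals, whose size and power they do not analyse. The problem has an unusual shape. A hypergraph on $p$ nodes with hyperedges of size up to $K$ supplies $N\asymp p^K$ binary series, but the series may be very short and each has its own unknown parameters. It is not clear how far the number of series can make up for their length.

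Tests of Markov order for chains with a common transition matrix go back to Anderson and Goodman (1957). Chain-specific parameters can be removed by conditioning on initial states and transition counts, the statistics that characterise mixtures of Markov chains (Diaconis and Freedman, 1980). This gives tests of exact level (Quintana and Newton, 1998; Besag and Mondal, 2013), which are the closest earlier work on our null hypothesis. These papers do not determine the smallest detectable departure.

In the panel data literature, Browning and Carro (2014) studied identification in mixtures of two-state chains. Aguirregabiria et al. (2021) identified duration dependence that is common to all units by comparing histories with equal sufficient statistics. Bei et al. (2026) constructed specification tests for static binary panels from the convex hull of the model probabilities. Minimax testing rates for many short samples are known for binomial mixtures (Kania et al., 2025). We know of no earlier minimax rates for testing the Markov property when both the parameters and the direction of the departure vary from series to series.

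In this paper we obtain such rates, with matching upper and lower bounds. Our alternatives are alternating renewal processes, which Mandjes and Wang (2024) used for dynamic graphs with identically distributed edges. They include the second-order binary Markov chains. Stationarity and independence between hyperedges are assumed throughout. The contributions are as follows.

- For dense and positively autocorrelated hyperedges, the residual permutation test has asymptotic size one (Proposition 3).
- For switching probabilities bounded away from 0 and 1, we find the minimax rate for checking the first $r$ ages from any number $n+1$ of snapshots (Theorem 1). When $r\ge3$, a single value of $n$ lies between impossibility and the rate $n^{-1/2}N^{-1/4}$. At that value the rate is $N^{-1/8}$.
- Against second-order chains under the same bounds, seven snapshots are necessary and sufficient (Theorem 2).
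- For sparse hypergraphs and fixed $n\ge 2r+4$, checking lifetimes requires expected degrees of larger order than $p^{3K/4-1}$, and such degrees suffice (Theorem 3).

Section 2 introduces the alternatives and examines the permutation test. Section 3 gives the minimax results and the tests that attain them. Section 4 comments on applications. The proofs are in the Appendix.

## 2 Renewal hypergraph process

### 2.1 Model

Let $\mathcal E$ be the collection of subsets of $\{1,\dots,p\}$ with between 2 and $K$ elements, where $K$ is fixed, and put $N=|\mathcal E|$. For each $\xi\in\mathcal E$ we observe a path $X_\xi=(X_\xi^0,\dots,X_\xi^n)\in\{0,1\}^{n+1}$.

A *spell law* is a distribution $f=(f_j)_{j\ge1}$ on the positive integers with finite mean $\mu(f)$. Its tails are $\bar f_j=\sum_{i\ge j}f_i$ and its hazards are $f_j/\bar f_j$.

**Definition 1.** Let $f$ and $g$ be spell laws with hazards $(\alpha_j)$ and $(\beta_j)$. Consider the stationary Markov chain on pairs (state, age) that moves as follows:

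- from $(0,j)$ to $(1,1)$ with probability $\alpha_j$, and otherwise to $(0,j+1)$;
- from $(1,j)$ to $(0,1)$ with probability $\beta_j$, and otherwise to $(1,j+1)$.

Its first coordinate is the *renewal process* with absence law $f$ and presence law $g$. In a *renewal hypergraph* the $X_\xi$ are independent renewal processes, with laws $f_\xi,g_\xi$ and hazards $\alpha_{\xi,j},\beta_{\xi,j}$.

Fix $l\in(0,1/2)$. We use two conditions.

**C1.** For all $\xi$ and $j$, $\alpha_{\xi,j}=\alpha_\xi$ and $\beta_{\xi,j}=\beta_\xi$, where $\alpha_\xi,\beta_\xi\ge l$ and $\alpha_\xi+\beta_\xi\le1$.

**R1.** For all $\xi$ and $j$, $\alpha_{\xi,j},\beta_{\xi,j}\in[l,1-l]$.

Condition C1 is the stationary AR(1) hypergraph on the parameter space of Zhu and Yao (2025). It is our null hypothesis, and it implies R1.

**Definition 2.** For $r\ge2$ and a spell law $f$ with hazards $(\alpha_j)$, let $d_r(f)^2=\sum_{j=2}^r(\alpha_j-\alpha_1)^2$. The *departure from AR(1) up to age $r$* is $\Delta_r$, where
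$$
\Delta_r^2=\frac1N\sum_{\xi\in\mathcal E}\{d_r(f_\xi)^2+d_r(g_\xi)^2\}.
$$

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $r$ and $l$.

### 2.2 Properties

We write binary words by concatenation, so that $10^21=1001$. A *run* is a maximal block of equal symbols. Put $\varphi=1/\{\mu(f)+\mu(g)\}$.

**Proposition 1.** *Consider one renewal process.*

*(i) A non-constant word occurs at a given position with probability $\varphi$ times one factor for each run. A run of $k$ zeros contributes $\bar f_k$ if it is the first or last run, and $f_k$ otherwise. The word $0^m$ has probability $\varphi\{\mu(f)-\sum_{k<m}\bar f_k\}$. The same rules hold for ones, with $g$ in place of $f$.*

*(ii) Under R1, if $Y$ is determined by the process up to time $t$ and $Y'$ by the process from time $t+k$ on, then*
$$
|\operatorname{Cov}(Y,Y')|\le2\|Y\|_\infty\|Y'\|_\infty(1-l^2)^{\lfloor k/2\rfloor}.
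$$

The following linear change of coordinates turns the geometric laws into a moment curve:
$$
e_j=e_j(f)=\sum_{i=1}^j(-1)^{i-1}\binom{j-1}{i-1}f_i,\qquad j\ge1 .
$$
For a list $\lambda=(\lambda_1,\dots,\lambda_k)$ of positive integers, put $e_\lambda=\prod_i e_{\lambda_i}$ and $|\lambda|=\sum_i\lambda_i$. The *cost* of $\lambda$ is $\sum_i(\lambda_i+1)$. We call $\lambda$ *visible* if its cost is at most $n$.

**Proposition 2.** *(i) The geometric law with hazard $a$ has $e_j=a^j$ and $\mu=1/a$.*

*(ii) If the hazards of $f$ lie in $[l,1-l]$, then*
$$
d_r(f)^2\asymp\sum_{j=2}^r(e_j-e_1^j)^2\asymp\sum_{j=2}^r\{f_j-(1-f_1)f_{j-1}\}^2 .
$$

*(iii) For each $x\in\{0,1\}^{n+1}$, the ratio $P(X=x)/\varphi$ is a linear combination of $1$, $\mu(f)$ and the $e_\lambda(f)$ with $\lambda$ visible. The coefficients depend only on $x$ and $g$.*

### 2.3 The residual permutation test

We recall the test in Section 2.4 of Zhu and Yao (2025). Let $\hat\alpha_\xi,\hat\beta_\xi$ be the empirical transition probabilities. The residual at time $t$ is
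$$
-1,\qquad-\frac{\hat\beta_\xi}{1-\hat\alpha_\xi},\qquad\frac{\hat\alpha_\xi}{1-\hat\beta_\xi},\qquad 1
$$
when $X_\xi^{t-1}X_\xi^t$ equals $10$, $00$, $11$, $01$ respectively. Let $\chi_\xi^2$ be Pearson's statistic for the $4\times4$ table of consecutive residuals, where cells with zero expected count contribute zero. The test statistic is $T=(nN)^{-1}\sum_\xi\chi^2_\xi$. It is recomputed after each of $M$ random permutations of the time order of the residuals. The P-value is the fraction of these values that exceed $T$.

**Proposition 3.** *Let C1 hold, with $\alpha_\xi+\beta_\xi\le1-l$ for all $\xi$. For all $p$ and $M$, the expected P-value is at most $C/n$. Hence, at any fixed nominal level, the test rejects the true model with probability tending to one as $n\to\infty$.*

The cause is that two consecutive residuals both reveal the state $X_\xi^{t-1}$. Half of the cells of the table are therefore empty, and permutation destroys this pattern.

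## 3 Minimax diagnostic checking

### 3.1 Separation rates

Taking the infimum over all possibly randomised tests $\psi$, put
$$
R(\epsilon)=\inf_\psi\Big\{\sup_{\mathrm{C1}}E\psi+\sup_{\mathrm{R1},\ \Delta_r\ge\epsilon}E(1-\psi)\Big\}.
$$
A supremum over an empty set is zero. The value $R(\epsilon)=1$ means that, in the worst case, no test improves on ignoring the data.

**Definition 3.** The *separation rate* is $\epsilon^*=\epsilon^*(n,N)$ if, for every $\delta\in(0,1)$, there are $c_\delta,C_\delta>0$ depending only on $(r,l,\delta)$ such that
$$
R(c_\delta\epsilon^*)\ge1-\delta\quad\text{and}\quad R(C_\delta\epsilon^*)\le\delta
$$
for all $p$ and all $n$ in the stated range.

**Theorem 1.** *Let $r\ge2$, and test C1 against renewal hypergraphs satisfying R1.*

*(i) If $n\le2r+2$, or if $r=2$ and $n=7$, there is $c>0$ such that $R(c)=1$ for every $p$.*

*(ii) If $r\ge3$ and $n=2r+3$, the separation rate is $N^{-1/8}$.*

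*(iii) If $n\ge2r+4$, the separation rate is $n^{-1/2}N^{-1/4}$.*

**Remark 1.** (i) For $n\ge8$, the largest age up to which the model can be checked consistently as $p\to\infty$ is exactly $\lfloor(n-3)/2\rfloor$.

(ii) The lower bounds compare mixtures over the two hypotheses, the standard method described by Ingster and Suslina (2003). For part (i) we construct two mixtures under which the data have exactly the same distribution. These are worst-case statements, and particular alternatives can be easier to detect. The alternatives used for part (ii) exploit the fact that hazards beyond age $r$ are restricted only by R1.

(iii) A block structure cannot remove the obstruction. If $n\le2r+1$, then $R(c)=1$ still holds when the null hypothesis is a single known AR(1) hypergraph with one community and parameters in $(l,1/2)$. See A.6.

### 3.2 Optimal tests

Departures of opposite sign cancel in any statistic whose mean is linear in them. We therefore look for a statistic whose mean is a square.

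For a path $x$ and $2\le j\le r$, let
$$
F_{j,t}=I\{x_{t-1}x_t\cdots x_{t+j+1}=10^j10\}-I\{x_{t-1}x_t\cdots x_{t+j+1}=10^{j-1}100\}.
$$
The two words have the same transition counts, as in the conditional methods cited in Section 1. Define $B_{j,s}$ in the same way from the reversed string $x_sx_{s-1}\cdots x_{s-j-2}$. For $n\ge2r+4$, put
$$
V_r(x)=\sum_{j=2}^r\ \sum_{r+2\le s<t\le n-r-1}B_{j,s}F_{j,t},\qquad
U_r=\frac1{n\sqrt N}\sum_\xi\{V_r(X_\xi)+V_r(1-X_\xi)\}.
$$
Pairing a function with its mirror image to get a square is the idea of reflection positivity (Fröhlich et al., 1978).

**Proposition 4.** *Let $n\ge2r+4$. For any renewal process there is $w\ge\beta_1$ such that*
$$
EV_r(X)=w\,\varphi\beta_1^2\sum_{j=2}^r\{f_j-(1-f_1)f_{j-1}\}^2. \tag{1}
$$
*Under R1, $EV_r(X)\asymp n^2d_r(f)^2$ and $\operatorname{Var}V_r(X)\le C\{n^2+n^3d_r(f)^2\}$.*

When $n=2r+3$, the path is one snapshot too short for $V_r$. For $r\ge3$ we use instead
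$$
Q(f)=-\det\begin{pmatrix}1&e_1&e_2\\ e_{r-2}&e_{r-1}&e_r\\ e_{r-1}&e_r&e_{r+1}\end{pmatrix}.
$$
Each term of the determinant has two or three factors $e_j$, whose indices sum to $2r$. Hence $Q$ is a linear combination of products $f_if_j$ and $f_if_jf_k$ with index sums at most $2r$. Replace these products by the indicators that $x$ begins with $10^i10^j10$ and with $10^i10^j10^k1$ respectively, and call the result $H_r(x)$. These words have length at most $2r+4=n+1$, and Proposition 1 gives
$$
EH_r(X)=\varphi\beta_1^2Q(f). \tag{2}
$$
Put $U_r'=N^{-1/2}\sum_\xi\{H_r(X_\xi)+H_r(1-X_\xi)\}$.

**Algorithm 1 (Test of the AR(1) hypothesis up to age $r$).**

*Input:* the paths $X_\xi$, the age $r$ and a threshold $z$.

1. If $n\ge2r+4$, reject when $U_r>z$.
2. If $n=2r+3$ and $r\ge3$, reject when $U_{r-1}>z$ or $U'_r>z$.

With $z$ depending only on $(r,l,\delta)$, Algorithm 1 attains the rates in Theorem 1. For fixed $r$ it takes $O(nN)$ operations, using cumulative sums.

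**Remark 2.** The exponent $1/8$ comes from taking a square root twice. The statistic $U_{r-1}$ controls $\Delta_{r-1}^2$ to order $N^{-1/2}$. The statistic $U_r'$ then controls $\Delta_r^2$ up to an error that is linear in $\Delta_{r-1}$, hence to order $N^{-1/4}$. The same loss occurs in error bounds for linear matrix inequalities (Sturm, 2000). Theorem 1(ii) shows that no test avoids it.

### 3.3 Second-order alternatives

The last two states of a path determine whether the current age is 1 or larger. So a stationary second-order binary Markov chain is a renewal process with $\alpha_j=\alpha_2$ and $\beta_j=\beta_2$ for all $j\ge2$. Restricting the alternatives to this class saves exactly two snapshots.

**Theorem 2.** *Let $r=2$, and restrict the alternatives in $R(\epsilon)$ to second-order chains satisfying R1. If $n\le5$, there is $c>0$ such that $R(c)=1$ for every $p$. If $n\ge6$, the separation rate is $n^{-1/2}N^{-1/4}$.*

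### 3.4 Sparse hypergraphs

Under R1 a constant fraction of all possible hyperedges is present on average. To allow sparsity, let $0<\rho\le1/4$ and consider the following condition.

**R2.** For all $\xi$ and $j$, $\alpha_{\xi,j}\in[\rho,2\rho]$ and $\beta_{\xi,j}\in[l,1-l]$.

We test the AR(1) hypergraphs satisfying R2 against the renewal hypergraphs satisfying R2 and $N^{-1}\sum_\xi d_r(g_\xi)^2\ge\epsilon^2$. The departure is now measured on lifetimes only.

**Theorem 3.** *Fix $r\ge2$ and $n\ge2r+4$. The separation rate for this problem is*
$$
\min\{1,(N\rho^4)^{-1/4}\},
$$
*with constants that may depend on $n$ but not on $\rho$ or $p$. In particular, the minimax risk tends to zero for every fixed $\epsilon>0$ if and only if $N\rho^4\to\infty$.*

**Remark 3.** The effective sample size $N\rho^4$ is the order of the number of hyperedges that appear on four separate occasions. Expected degrees are of order $\rho p^{K-1}$, so they must be of larger order than $p^{3K/4-1}$. This is $p^{1/2}$ for graphs and $p^{5/4}$ for $K=3$.

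## 4 Implications for data applications

Zhu and Yao (2025) apply their diagnostic to two data sets. For the primary school contacts they have $n=4$ and take a P-value of 0.344 as support for the model. By Theorems 1 and 2 and Remark 1(iii), no test at that length has guaranteed power against all departures of some fixed size, whatever the number of pupils.

For the Enron emails they take a P-value of 0 as evidence against stationarity. Proposition 3 is asymptotic and concerns dense hypergraphs, so it does not say what happens on those data. It does show that a small P-value from this test is not by itself evidence against the model. Resampling each path given its initial state and transition counts (Quintana and Newton, 1998) gives a valid P-value for any statistic, including those of Section 3.2. Our power guarantees are proved for the fixed threshold in Algorithm 1.

## Appendix

### A.1 Proof of Proposition 1

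(i) A direct check shows that the stationary distribution gives mass $\varphi\bar f_j$ to $(0,j)$ and $\varphi\bar g_j$ to $(1,j)$. So the word $0^k1$ has probability $\sum_{j\ge k}\varphi\bar f_j\alpha_j=\varphi\bar f_k$.

After each switch the chain restarts at age 1. Each later run therefore contributes the probability that a new spell has exactly that length, or at least that length if the run is the last. The word $0^m$ occurs when the final state is $(0,j)$ with $j\ge m$, which gives the stated probability. Ones are symmetric.

(ii) From any state, the next two symbols are $01$ with probability at least $l^2$, and the chain is then at $(1,1)$. The two-step kernel thus contracts total variation by the factor $1-l^2$. The bound follows from the Markov property. ∎

### A.2 Proof of Proposition 2

(i) If $f_i=a(1-a)^{i-1}$, the binomial theorem gives $e_j=a\{1-(1-a)\}^{j-1}=a^j$.

(ii) We have $f_j=\alpha_j\prod_{i<j}(1-\alpha_i)$ and $\alpha_j=f_j/(1-\sum_{i<j}f_i)$, where the denominator is at least $l^{j-1}$. The map $(f_j)_{j\le r}\mapsto(e_j)_{j\le r}$ is triangular with diagonal entries $\pm1$. So the maps between $(\alpha_j)_{j\le r}$, $(f_j)_{j\le r}$ and $(e_j)_{j\le r}$ are Lipschitz in both directions.

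Comparing $f$ with the geometric law $f^\circ$ of hazard $\alpha_1=f_1=e_1$ gives the first relation. For the second, put $h_j=f_j-f_j^\circ$. Then $h_1=0$ and $f_j-(1-f_1)f_{j-1}=h_j-(1-f_1)h_{j-1}$. This is a triangular map of $(h_2,\dots,h_r)$ with unit diagonal and bounded entries.

(iii) For constant paths the claim follows from Proposition 1, since $\bar f_1,\dots,\bar f_n$ are affine in $e_1,\dots,e_{n-1}$.

For a non-constant path, substitute $\bar f_k=1-\sum_{i<k}f_i$ for the end runs of zeros, and expand. Consider a resulting product $f_{\lambda_1}\cdots f_{\lambda_k}$ with $k\ge1$, whose factors come from $k$ different runs of zeros. At least $k-1$ ones separate these runs. The leftmost of the runs is either preceded by a one, or is an end run and hence longer than its index. The same holds on the right. Therefore $|\lambda|+(k-1)+2\le n+1$, so $\lambda$ is visible. Finally, $f_j$ is a linear combination of $e_1,\dots,e_j$, and lowering indices preserves visibility. ∎

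### A.3 Proof of Proposition 3

We may assume that $n$ exceeds a large constant. Call $\xi$ *good* if each of the four transitions occurs at least $l^2n/2$ times and $\hat\alpha_\xi+\hat\beta_\xi<1$. Each transition has stationary probability at least $l^2$, and its count has variance $O(n)$ by Proposition 1(ii). By Chebyshev's inequality, $\xi$ is good with probability $1-O(1/n)$. The four residual values of a good hyperedge are distinct.

Write $o$ and $\hat o$ for the observed and expected counts of a cell. Since $o$ is at most each of its margins, $(o-\hat o)^2/\hat o\le o^2/\hat o+\hat o\le2n$. Thus $\chi^2_\xi\le32n$ for every hyperedge, before and after permutation.

*The observed table.* Let $\xi$ be good. The row and the column of each observation both determine $X_\xi^{t-1}$. So the table is block diagonal, with two blocks of totals $m_0,m_1>0$. The expected counts in block $i$ sum to $m_i^2/(n-1)$. By the Cauchy–Schwarz inequality, $\sum o^2/\hat o\ge n-1$ within each block. Hence
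$$
\chi_\xi^2=\sum o^2/\hat o-(n-1)\ge n-1.
$$
Markov's inequality for the fraction of hyperedges that are not good now gives $P(T<1/2)=O(1/n)$.

*The permuted table.* Condition on the data. Let $\xi$ be good, with residual counts $n_1,\dots,n_4$. After permutation, cell $(i,j)$ is a sum of $n-1$ indicators, each with mean $n_in_j/n^2+O(1/n)$. Two indicators that involve disjoint pairs of positions have covariance $O(1/n)$. So the cell has mean $n_in_j/n+O(1)$ and variance $O(n)$.

Its margins are within 1 of $n_i$ and $n_j$, so $\hat o=n_in_j/n+O(1)\ge cn$. The permuted $\chi^2_\xi$ therefore has conditional mean $O(1)$. Including the other hyperedges, the permuted statistic $T^*$ satisfies $ET^*=O(1/n)$.

The expected P-value is $P(T<T^*)\le P(T<1/2)+P(T^*>1/2)=O(1/n)$. ∎

### A.4 Proof of Proposition 4

Put $\gamma_j=\beta_1\{f_j-(1-f_1)f_{j-1}\}$. Given the history up to time $t$, the mean of $F_{j,t}$ is $\gamma_jI\{X^{t-1}X^t=10\}$. So $EF_{j,t}=\varphi\gamma_j$. Proposition 1, applied to $010^j1$ and $0010^{j-1}1$, gives $EB_{j,s}=\varphi\gamma_j$ as well.

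If $B_{j,s}\ne0$, the chain is at $(1,1)$ at time $s$. Let $v_k$ be the probability that $X^{k-1}X^k=10$ when the chain starts from $(1,1)$ at time 0. Conditioning at time $t$ and then at time $s<t$ gives
$$
E(B_{j,s}F_{j,t})=\varphi\gamma_j^2v_{t-s}.
$$
This proves (1) with $w=\sum_{s<t}v_{t-s}\ge v_1=\beta_1$.

Under R1 we have $v_k\ge l^2$ and $\varphi\ge l/2$. There are $\binom{n-2r-2}{2}\asymp n^2$ pairs $(s,t)$. Proposition 2(ii) gives $EV_r\asymp n^2d_r(f)^2$.

For the variance it suffices to treat one $j$. Let $\tilde B_s,\tilde F_t$ be the centred variables. Up to an additive constant,
$$
\sum_{s<t}B_{j,s}F_{j,t}=\varphi\gamma_j\sum_{s<t}(\tilde B_s+\tilde F_t)+\sum_{s<t}\tilde B_s\tilde F_t .
$$
Each variable is bounded and depends only on times within $r+2$ of its index. In the first sum each variable has weight at most $n$. By Proposition 1(ii), the first term has variance $O(n^3\gamma_j^2)$.

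Now take four centred variables with indices $t_1\le t_2\le t_3\le t_4$. Splitting off the first or the last and using Proposition 1(ii), the mean of their product is at most $C\theta^{\max(t_2-t_1,\,t_4-t_3)}$ in absolute value, for a constant $\theta<1$. These bounds sum to $O(n^2)$, which bounds the second moment of the second term. Since $\gamma_j^2\le Cd_r(f)^2$, the proof is complete. ∎

### A.5 Proof of Theorem 1: upper bounds

*Part (iii).* Let $\Lambda=n\sqrt N\Delta_r^2$. By Proposition 4 and independence,
$$
EU_r\ge c\Lambda,\qquad\operatorname{Var}U_r\le C(1+n\Delta_r^2)\le C(1+\Lambda),
$$
and $EU_r=0$ under C1. Choose $z$ with $C/z^2\le\delta/4$. By Chebyshev's inequality the size is at most $\delta/4$. If $c\Lambda\ge2z$, then $P(U_r\le z)\le4C(1+\Lambda)/(c\Lambda)^2$. This is at most $\delta/4$ once $\Lambda$ exceeds a constant depending on $(r,l,\delta)$.

*Part (ii).* Put $y_j=e_j-e_1^j$. Suppose first that $y_j=0$ for all $j<r$. As $r\ge3$, the first row of the matrix in $Q$ is $(1,e_1,e_1^2)$. Subtracting multiples of it turns the other rows into $(0,0,y_r)$ and $(0,y_r,y_{r+1})$. So $Q=y_r^2$, whatever the value of $e_{r+1}$.

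Since $Q$ is a polynomial in bounded variables, it follows in general that $Q\ge y_r^2-C\sum_{j<r}|y_j|$. By (2) and Proposition 2(ii),
$$
EH_r(X)\ge c\,d_r(f)^2-C\,d_{r-1}(f).
$$
Summing over $\xi$ and using the Cauchy–Schwarz inequality gives
$$
EU_r'\ge\sqrt N\,(c\Delta_r^2-C\Delta_{r-1}). \tag{3}
$$
Also $\operatorname{Var}U_r'\le C$, and $EU_r'=0$ under C1. For large $z$ the combined test therefore has size at most $\delta/2$.

Since $n\ge2(r-1)+4$, the argument for part (iii) gives a constant $C_1$ such that $P(U_{r-1}\le z)\le\delta/2$ whenever $\Delta_{r-1}\ge C_1N^{-1/4}$. Suppose instead that $\Delta_{r-1}<C_1N^{-1/4}$ and $\Delta_r\ge C_2N^{-1/8}$. Then (3) gives $EU_r'\ge N^{1/4}(cC_2^2-CC_1)$. For large $C_2$, Chebyshev's inequality yields $P(U_r'\le z)\le\delta/2$. ∎

### A.6 Proof of Theorem 1: lower bounds

Suppose that the parameters of the hyperedges are drawn independently from a prior $\Pi_0$ or $\Pi_1$, and that the resulting hypergraph surely lies in the null or the alternative respectively. Let $P_0,P_1$ be the marginal laws of one path. Then
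$$
R(\epsilon)\ge1-\mathrm{TV}(P_0^{\otimes N},P_1^{\otimes N})\ge1-\{N\chi^2(P_1\|P_0)\}^{1/2}. \tag{4}
$$
The second inequality holds because the squared Hellinger distance is at least $\mathrm{TV}^2$, is subadditive over products, and is at most $\chi^2$.

We need three lemmas. In the first two, constants may also depend on $n$ and on the fixed numbers $a,b$.

**Lemma 1.** *Let $\nu_0,\nu_1$ be finitely supported distributions on spell laws with hazards in $[l,1-l]$. Suppose that $\nu_0$ is supported on geometric laws with hazards in $(l,1/2)$, and that $d_r\ge\epsilon$ on the support of $\nu_1$. If*
$$
E_{\nu_0}\mu=E_{\nu_1}\mu\quad\text{and}\quad|E_{\nu_0}e_\lambda-E_{\nu_1}e_\lambda|\le\eta\ \text{ for all visible }\lambda,
$$
*then $R(\epsilon)\ge1-C\sqrt N\eta$.*

*Proof.* Let every presence law be geometric with a fixed hazard $b\in(l,1/2)$. Draw the absence laws from $\Pi_i(f)\propto\nu_i(f)\{\mu(f)+1/b\}$. This weight cancels the factor $\varphi$, so
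$$
P_i(x)=\frac{E_{\nu_i}\{P_f(X=x)/\varphi\}}{E_{\nu_i}\mu+1/b}. \tag{5}
$$
The two denominators agree. By Proposition 2(iii), $|P_1(x)-P_0(x)|\le C\eta$. Since $P_0(x)\ge l^{n+1}$, we get $\chi^2(P_1\|P_0)\le C\eta^2$. Now apply (4). ∎

**Lemma 2.** *Let $a\in(l,1/2)$. Every vector close enough to $(a,\dots,a^{n-1},1/a)$ equals $(e_1(f),\dots,e_{n-1}(f),\mu(f))$ for some spell law $f$ with hazards in $[l,1-l]$.*

*Proof.* The vector determines $f_1,\dots,f_{n-1}$. Put $f_j=a(1-a)^{j-1}$ for $j\ge n+2$. Solve the nonsingular pair of equations $\sum f_j=1$ and $\sum jf_j=\mu$ for $f_n$ and $f_{n+1}$. The solution depends continuously on the vector and is geometric at the centre. The first $n+1$ hazards are therefore close to $a$, and the others equal $a$. ∎

**Lemma 3.** *Fix $n\ge3$ and distinct $a,b\in(l,1/2)$. Let $Z$ be uniform on $\{\pm1\}$ under $\nu_0$, and uniform on the four values $\pm\sqrt{1\pm\kappa}$ under $\nu_1$. Put $W=(1+Z)/2$. For all small $\kappa>0$ there are spell laws with hazards in $[l,1-l]$ such that*
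$$
e_j=Wa^j+(1-W)b^j\quad(j\le n-1),\qquad\mu=W/a+(1-W)/b .
$$
*They are geometric under $\nu_0$ and satisfy $d_2\ge c\kappa$ under $\nu_1$, with $c$ independent of $\kappa$. The two means of a fixed polynomial in $Z$ differ by $O(\kappa^2)$, and they are equal if its degree is at most three.*

*Proof.* As $W$ is close to 0 or 1, existence follows from Lemma 2. Under $\nu_1$,
$$
|e_2-e_1^2|=|W(1-W)|(a-b)^2=\kappa(a-b)^2/4,
$$
and Proposition 2(ii) bounds $d_2$ from below. The odd moments of $Z$ vanish under both distributions. Finally, $E_{\nu_1}Z^{2k}=\{(1+\kappa)^k+(1-\kappa)^k\}/2$, which is 1 for $k\le1$ and $1+O(\kappa^2)$ otherwise. ∎

For parts (i) and (ii), let $a$ now be uniform on $2r+3$ fixed distinct points of $(l,1/2)$. A Vandermonde matrix is invertible, so there are functions $\pi_k$ on these points with
$$
E\{a^i\pi_k(a)\}=I(i=k),\qquad0\le i,k\le2r+2. \tag{6}
$$
Let $\nu_0$ be the distribution of the geometric law with hazard $a$. We specify $\nu_1$ through Lemma 2 by
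$$
e_j=a^j+x_j\quad(j\le n-1),\qquad\mu=1/a,
$$
for small random perturbations $x_j$. Random signs below are uniform on $\{\pm1\}$ and independent of $a$.

*Part (i), $n\le2r+2$.* Dropping snapshots cannot reduce the risk, so take $n=2r+2$. Let $x_j=0$ for $j\ne r$, and let
$$
x_r=\tau\sigma-\kappa\pi_r(a),\qquad\tau^2=2\kappa-\kappa^2E\pi_r(a)^2,
$$
where $\sigma$ is a random sign. Fix $\kappa>0$ so small that Lemma 2 applies and $\tau>\kappa\max|\pi_r|$. Then $|e_r-e_1^r|=|x_r|$ is bounded away from zero, so $d_r\ge c$.

Let $\lambda$ be visible. There are three cases.

- If $r$ does not occur in $\lambda$, then $e_\lambda=a^{|\lambda|}$.
- If $r$ occurs once, the other indices have total cost at most $r+1$. Their sum $i$ is less than $r$, because a sum of $r$ would force a second index $r$. By (6), $E(a^ix_r)=0$.
- If $r$ occurs more than once, then $\lambda=(r,r)$, and $Ee_r^2-Ea^{2r}=-2\kappa+\kappa^2E\pi_r^2+\tau^2=0$.

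Lemma 1 with $\eta=0$ gives $R(c)=1$.

For Remark 1(iii), take $n=2r+1$, keep $a$ fixed, and let $x_r=\tau\sigma$ for a small constant $\tau$. No visible list contains $r$ twice, so again $\eta=0$.

*Part (i), $r=2$ and $n=7$.* Every index costs at least 2, so a visible list has at most three indices. For the distributions of Lemma 3, each visible $e_\lambda$ is thus a polynomial of degree at most three in $Z$. Lemma 1 applies with $\eta=0$.

*Part (ii).* Let $n=2r+3$. Take independent signs $\sigma_1,\dots,\sigma_r$ and put $\sigma_{2r-j}=\sigma_j$. Let $x_j=0$ for $j\ge2r$. For $1\le j\le2r-1$, let
$$
x_j=c_j\sigma_j+\tau^2\Big(1-\frac{3j}{2r}\Big)\pi_{2r-j}(a),\qquad
c_j=\begin{cases}\tau^2/\kappa,&j<r,\\ \tau,&j=r,\\ \kappa,&j>r.\end{cases}
$$
Call the two summands the *sign term* and the *drift term*. Fix $\kappa>0$ so small that Lemma 2 applies for all small $\tau$. Since $e_r-e_1^r=\tau\sigma_r+O(\tau^2)$, we have $d_r\ge c\tau$ for small $\tau$.

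We claim that
$$
E_{\nu_1}e_\lambda=Ea^{|\lambda|}+O(\tau^4)\quad\text{for every visible }\lambda. \tag{7}
$$
Let $\lambda$ have $k$ indices. Expand $e_\lambda$ by choosing from each factor the power of $a$, the sign term or the drift term.

First consider products that contain a sign term. Such a product has mean zero unless its sign terms can be split into pairs that carry the same sign. A pair has one of three forms.

- A pair $(j,j)$ with $j>r$ costs at least $2r+4$, so it cannot occur.
- A pair $(j,j)$ with $j<r$ makes the product $O(\tau^4)$.
- A pair $(j,2r-j)$ costs $2r+2$. This leaves no room for another index, so the pair is all of $\lambda$. It contributes $c_jc_{2r-j}=\tau^2$.

These products therefore contribute $\tau^2I(|\lambda|=2r,\ k=2)+O(\tau^4)$ in total.

Next consider products with no sign term. The one with no drift term is $a^{|\lambda|}$, and those with at least two drift terms are $O(\tau^4)$. By (6), those with exactly one drift term have total mean
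$$
\tau^2I(|\lambda|=2r)\sum_{i:\ \lambda_i<2r}\Big(1-\frac{3\lambda_i}{2r}\Big).
$$
If $|\lambda|=2r$, visibility forces $k\le3$. For $k=1$ the sum is empty. For $k=2$ it equals $-1$, which cancels the contribution of the sign terms. For $k=3$ it equals 0. This proves (7).

Lemma 1 gives $R(c\tau)\ge1-C\sqrt N\tau^4$. Take $\tau$ to be a small multiple of $N^{-1/8}$.

*Part (iii).* Let $P_0$ be uniform on $\{0,1\}^{n+1}$. This is the AR(1) law with $\alpha=\beta=1/2$. Write $s_t=2X^t-1$. For $0<\tau\le1-2l$, consider the two stationary second-order chains with transition probabilities $(1\pm\tau s_ts_{t-2})/2$. Their hazards are
$$
\alpha_1=\beta_1=\frac{1\pm\tau}2,\qquad\alpha_j=\beta_j=\frac{1\mp\tau}2\quad(j\ge2).
$$
Choose between them with equal probability, independently for each hyperedge. Then R1 holds and $\Delta_r\ge\tau$.

The pair $(s_0,s_1)$ is uniform under both chains, so their likelihood ratios with respect to $P_0$ are $\prod_{t=2}^n(1\pm\tau s_ts_{t-2})$. Under $P_0$ the products $s_ts_{t-2}$ are independent uniform signs. Hence, if $n\tau^2\le1$,
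$$
\chi^2(P_1\|P_0)=\frac{(1+\tau^2)^{n-1}+(1-\tau^2)^{n-1}}2-1\le\cosh(n\tau^2)-1\le n^2\tau^4 .
$$
Take $\tau$ to be a small multiple of $n^{-1/2}N^{-1/4}$ and apply (4). ∎

### A.7 Proof of Theorem 2

*The case $n\ge6$.* The lower bound for Theorem 1(iii) uses only second-order chains and is valid for these $n$. The upper bound for $n\ge8$ is contained in Theorem 1(iii).

For $n=6,7$, let $I_u$ indicate that the path begins with the word $u$, and put
$$
G=I_{010010}-I_{0100010}-2I_{0101001}+I_{0010101}.
$$
A second-order chain has $f_1=\alpha_1$, $f_2=(1-\alpha_1)\alpha_2$ and $f_3=f_2(1-\alpha_2)$. By Proposition 1,
$$
EG=\varphi\beta_1^2\{f_2-f_3-2f_1f_2+(1-f_1)f_1^2\}=\varphi\beta_1^2(1-\alpha_1)(\alpha_2-\alpha_1)^2 .
$$
So $N^{-1/2}\sum_\xi\{G(X_\xi)+G(1-X_\xi)\}$ has mean of order $\sqrt N\Delta_2^2$ and bounded variance. Chebyshev's inequality gives the upper bound.

*The case $n\le5$.* It suffices to take $n=5$. Visible lists then have at most two indices and satisfy $|\lambda|\le4$.

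Let $a$ be uniform on six distinct points $a_1,\dots,a_6$ of $(l,1/2)$. Independently, let $W=1-\kappa\pm\sqrt{\kappa(1-\kappa)}$ with equal probabilities. Then $EW=EW^2=1-\kappa$, as for a Bernoulli variable.

Under $\nu_1$ take the hazards $\alpha_1=1-W(1-a)$ and $\alpha_j=a$ for $j\ge2$. For small fixed $\kappa$ they lie in $[l,1-l]$, and $d_2=(1-a)|W-1|\ge c$. This spell law is $W$ times the geometric law plus $1-W$ times the point mass at 1. Hence
$$
e_j=Wa^j+1-W,\qquad\mu=W/a+1-W.
$$
Each visible $e_\lambda$ has degree at most two in $W$, so its mean can be computed as if $W$ were Bernoulli:
$$
E_{\nu_1}e_\lambda=(1-\kappa)Ea^{|\lambda|}+\kappa,\qquad E_{\nu_1}\mu=(1-\kappa)Ea^{-1}+\kappa .
$$

Solve the Vandermonde system $\sum_i\omega_ia_i^k=1$ for $k=-1,0,\dots,4$. Let $\nu_0$ give weight $(1-\kappa)/6+\kappa\omega_i$ to the geometric law with hazard $a_i$. These weights sum to one, are positive for small $\kappa$, and reproduce the means above. Lemma 1 applies with $\eta=0$, and the alternatives it uses are second-order chains. ∎

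### A.8 Proof of Theorem 3

Constants here may depend on $n$. Let $\mathcal A$ be the set of paths with at least four runs of ones. Under R2, $P(X^0=1)\le\mu(g)/\mu(f)\le2\rho/l$. A run of ones starts at any given later time with conditional probability at most $2\rho$. A union bound over four starting times gives
$$
P(X\in\mathcal A)\le C\rho^4. \tag{8}
$$

*Upper bound.* Apply (1) to $1-X$, which exchanges the roles of $f$ and $g$. Since $\varphi\ge l\rho$ and $w\ge\alpha_1\ge\rho$, Proposition 2(ii) gives
$$
EV_r(1-X)\ge c\rho^4d_r(g)^2,
$$
and this mean is zero under the null hypothesis.

A non-zero term of $V_r(1-X)$ requires two runs of ones in $X$ before time $s$ and two after time $t-1\ge s$, with $X^s=0$. So $V_r(1-X)$ vanishes outside $\mathcal A$. It is bounded, so by (8) its variance is at most $C\rho^4$.

Thus $(N\rho^4)^{-1/2}\sum_\xi V_r(1-X_\xi)$ has bounded variance. Its mean is zero under the null hypothesis and at least $c(N\rho^4)^{1/2}\epsilon^2$ under the alternative. Chebyshev's inequality gives the bound $(N\rho^4)^{-1/4}$. The bound 1 is trivial, because the alternative is empty for $\epsilon>\sqrt r$.

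*Lower bound.* Let every absence law be geometric with hazard $\rho$. Draw the presence laws from the distributions $\nu_0,\nu_1$ of Lemma 3, weighted by $\mu(g)+1/\rho$ as in (5). Under $\nu_1$ we have $d_r(g)\ge d_2(g)\ge c\kappa$.

By Proposition 1, $P(X=x)/\varphi$ is a factor that does not depend on $g$, times a factor $J_x$ that does not depend on $\rho$. Here $J_x$ is a product with one term for each run of ones, and each term is affine in $Z$. Under $\nu_0$ we have $J_x\ge c$. The normalising constants of the two priors agree, so
$$
\frac{P_1(x)}{P_0(x)}=\frac{E_{\nu_1}J_x}{E_{\nu_0}J_x}.
$$
By Lemma 3 this ratio equals 1 for $x\notin\mathcal A$ and $1+O(\kappa^2)$ for $x\in\mathcal A$. By (8), $\chi^2(P_1\|P_0)\le C\kappa^4\rho^4$.

Inequality (4) now shows that the minimax risk at separation $c\kappa$ is at least $1-C\kappa^2(N\rho^4)^{1/2}$. Take $\kappa$ to be a small multiple of $\min\{1,(N\rho^4)^{-1/4}\}$. The last assertion of the theorem follows from the two bounds. ∎
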